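# Resilient Consensus When the Mobile Adversary Model Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what it costs a network not to know which kind of adversary is attacking it. One deterministic protocol must reach resilient consensus against any one of four malicious (broadcasting) adversaries: $f_0$ static agents, or $f_1$, $f_2$ or $f_3$ mobile agents in the model of Buhrman, Garay or Bonnet, respectively. The network is synchronous and known, and the attack may already be under way at the start. We give a protocol, with exponentially long messages, that succeeds whenever the minimum degree is at least $\max\{2f_0,2f_1,3f_2,4f_3\}$ and twice the connectivity exceeds $\max\{3f_0,3f_1,4f_2,6f_3,f_1+3f_2\}$. Each term with a single budget is necessary on every undirected graph, and the mixed term is necessary on some. Hence a network may withstand each of two adversaries although no single protocol withstands both. On undirected graphs, the worst-case price in connectivity is a factor of $13/12$, up to rounding. For Byzantine agents on complete graphs we find the exact condition. In particular, $3f+1$ agents suffice in Garay's model, which answers a question of Tseng.

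## 1 Introduction

In resilient consensus, the regular agents of a network must converge to a common value within the range of their initial values, although some agents are adversarial [2]. A mobile adversary changes its victims over time and leaves corrupted memories behind. The standard models [3], [4], [5] differ in when it moves and in whether a released agent learns of the attack.

Wang, Ishii, Bonnet and Défago [1] adapted three of these models, called M1, M2 and M3, to malicious agents, which send the same message to all neighbors. They designed mean subsequence reduced (MSR) protocols for each model. In Section 7.3 of [1], they also simulated the protocols against the wrong models. A protocol made for a weaker model failed against a single agent of a stronger one. The protocol made for M3 failed altogether on the sparser networks.

This raises the following question. *If a network withstands each adversary separately, each with its own budget, does one protocol withstand all of them?*

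We make three contributions. First, we construct a protocol that is never told the model and needs no round counter. Its conditions on degree and connectivity do not grow with the number $n$ of agents, whereas the non-complete graph conditions of [1] for M1 and M3 require degrees above $n/2$. Second, we show that the answer to the question is no, and we determine the worst-case loss on undirected graphs. Only M1 and M2 interfere, because an M1 adversary can imitate the cured agents of M2. Third, we solve the problem exactly for Byzantine agents on complete graphs. Table 1 summarizes the conditions.

**Table 1.** Conditions on minimum degree $\delta$, connectivity $\kappa$ and size $n$. The term $f_1+3f_2$ is necessary only on some graphs.

| Model | Malicious: $\delta\ge$ | Malicious, undirected: $2\kappa>$ | Byzantine, complete: $n>$ |
|---|---|---|---|
| Static | $2f_0$ | $3f_0$ | $3f_0$ |
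| M1 | $2f_1$ | $3f_1$ | $3f_1$ |
| M2 | $3f_2$ | $4f_2$ | $3f_2$ |
| M3 | $4f_3$ | $6f_3$ | $5f_3$ |
| Unknown: all of the above, and | nothing more | $f_1+3f_2$ | $\max\{f_0,f_1,f_2\}+4f_3$ |

The closest earlier results treat one known model. Khan, Naqvi and Vaidya [8] proved that $\delta\ge2f$ and $2\kappa>3f$ characterize binary consensus against $f$ static malicious agents. For mobile Byzantine agents on complete graphs, Bonomi et al. [6] obtained the bounds $3f+1$, $4f+1$ and $5f+1$ for MSR protocols in the three models. Tseng [7] lowered the second to $\lceil7f/2\rceil+1$ by letting cured agents confess, and asked whether this is optimal for general algorithms. Sasaki et al. [9] and Dowden [10] studied exact mobile Byzantine agreement on general graphs. Our question is analogous to network-agnostic agreement [11], [12], where synchrony is the unknown. Gafni and Zikas [13] considered mobile adversaries that eventually become static.

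Several tools are borrowed. Relaying values along all walks goes back to [14]. Intersecting the ranges allowed by different fault hypotheses follows [15], [16]. Our impossibility proofs use scenario arguments as in [8], [17].

Section 2 formulates the problem. Section 3 presents the protocol, and Section 4 the necessary conditions. Section 5 treats Byzantine agents, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 General Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n\ge2$ nodes. Let $\mathcal N_i$ be the set of incoming neighbors of $i$, and put
$$\mathcal N_i^+=\mathcal N_i\cup\{i\},\qquad \mathcal N^+(B)=\bigcup_{i\in B}\mathcal N_i^+,\qquad \delta=\min_i|\mathcal N_i|.$$
The connectivity $\kappa$ is the least number of nodes whose removal destroys strong connectivity, or $n-1$ if $\mathcal G$ is complete. Since $\mathcal N^+(B)\setminus B$ separates $B$ from the remaining nodes,
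$$|\mathcal N^+(B)|\ge|B|+\kappa\quad\text{if } B\ne\emptyset \text{ and } \mathcal N^+(B)\ne\mathcal V.\tag{1}$$

The memory of agent $i$ at the start of round $k\ge0$ includes a real value $x_i(k)$. In each round the agent *sends* one broadcast or stays silent, *collects* the broadcasts of $\mathcal N_i^+$ with the identities of their senders, and *updates* its memory. Thus it hears its own broadcast, just as an agent in [1] updates with the value it has sent.

Protocols are deterministic. Their code may depend on $\mathcal G$, $i$ and the budgets, and cannot be corrupted. Our negative results also allow it to depend on $k$.

### 2.2 Models for Static and Mobile Adversaries

In round $k$ the adversary occupies a set $A(k)$. For each occupied agent it chooses an arbitrary broadcast or silence. The four models are as follows.

- **M0 (static).** The set $A(k)$ is constant, of size at most $f_0$.
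- **M1 (Buhrman).** Here $|A(k)|\le f_1$. The adversary may overwrite the memory of an occupied agent, but after the send step the agent collects and updates correctly.
- **M2 (Garay).** Here $|A(k)|\le f_2$. The adversary chooses the memory with which an occupied agent starts the next round. The *cured* agents in $A(k-1)\setminus A(k)$ follow the protocol in round $k$, and a flag tells them that they are cured.
- **M3 (Bonnet).** This is M2 with budget $f_3$ and without the flag.

Outside M2 the flag is never raised. We allow $A(-1)\neq\emptyset$, so there may be cured agents in round 0, as in the example of [1, Section 6.3] and the lower bound of [7]. Our positive results also cover the *clean start* $A(-1)=\emptyset$, to which we return in Section 4.3. For an actual execution we put $A(k)=A(-1)$ for $k<-1$.

A *schedule* is a model together with sets $A(k)$ that it permits. For a schedule, define
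$$D(k)=\begin{cases}A(k)\cup A(k-1)&\text{in M3},\\ A(k)&\text{otherwise},\end{cases}\qquad C(k)=\begin{cases}A(k-1)\setminus A(k)&\text{in M2},\\ \emptyset&\text{otherwise}.\end{cases}$$
These are the agents that may lie and the flagged agents, respectively. The *regular* agents form the set $R(k)=\mathcal V\setminus(D(k)\cup C(k))$. Every agent in $R(k+1)$ has collected and updated correctly in round $k$.

### 2.3 Resilient Consensus under an Unknown Model

**Definition 2.1.** The graph *tolerates* $\mathbf f=(f_0,f_1,f_2,f_3)$ if one protocol has the following properties in every execution of each of the four models with $R(0)\neq\emptyset$.

1. *Safety:* for $i\in R(k)$, the value $x_i(k)$ lies in the convex hull of $\{x_j(0):j\in R(0)\}$.
2. *Consensus:* the diameter of $\{x_i(k):i\in R(k)\}$ tends to zero.

The graph tolerates $\mathbf f$ *separately* if it tolerates each of the four vectors obtained by setting three of the budgets to zero.

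Throughout, we write
$$d=\max\{f_0,f_1,f_2,2f_3\},\qquad \mu=\max\{3f_0,3f_1,4f_2,6f_3\}.$$
Every schedule has $|D(k)|\le d$, and $3d\le\mu$.

## 3 One Protocol for All Four Models

### 3.1 Complete Graphs

On complete graphs, the bounds of [1] can be attained simultaneously.

**Proposition 3.1.** *A complete graph tolerates $\mathbf f$ if and only if $n>\max\{2f_0,2f_1,3f_2,4f_3\}$.*

*Proof.* Let flagged agents stay silent, let the others broadcast their values, and let everyone adopt the median of the values received. All agents receive the same values. In each model a strict majority of these come from regular agents, so the median is safe. Necessity follows from Theorem 4.1 below. ∎

### 3.2 Protocol U

On other graphs, the agents relay what they hear and test it against every possible schedule.

Put $T=3n$. A *walk from $i$* of length $\ell$ is a sequence $(j_0,\dots,j_\ell)$ with $j_0=i$ and $j_s\in\mathcal N^+_{j_{s-1}}$. Agent $i$ keeps a *table* with one entry for each walk from $i$ of length at most $2T$. The entry of $(i)$ is the real number $x_i$. Every other entry is a real number, $\bot$ (silence) or $\circ$ (no information), and is initially $\circ$. Any memory content is read as such a table.

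In a table at time $k$, the entry of $(j_0,\dots,j_\ell)$ reports the value that $j_\ell$ broadcast in round $k-\ell$. A *hypothesis* $\sigma$ is a schedule for the rounds $k-2T-1,\dots,k-1$. We mark its sets with a superscript and make three definitions.

- A walk of length $\ell\ge1$ is *$\sigma$-clean* if $j_s\in R^\sigma(k-s)$ for $1\le s<\ell$.
- The hypothesis is *consistent* if, for every $\sigma$-clean walk with $j_\ell\notin D^\sigma(k-\ell)$, the entry is $\bot$ exactly when $j_\ell\in C^\sigma(k-\ell)$.
- The interval $J^\sigma$ is the convex hull of the real entries of the $\sigma$-clean walks with $j_\ell\in R^\sigma(k-\ell)$.

There are finitely many hypotheses, and only time differences enter these definitions.

**Protocol U.** In round $k$, agent $i$ acts as follows.

1. *(Send)* If flagged, it stays silent. Otherwise it broadcasts its table.
2. *(Collect)* It builds a new table. If a well-formed table arrives from $j\in\mathcal N_i^+$, the entry of each walk $(i,j,\dots)$ is copied from the received entry of $(j,\dots)$. Otherwise the entry of $(i,j)$ is $\bot$, and the entries of its extensions are $\circ$.
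3. *(Update)* It computes the intersection $I_i(k+1)$ of the intervals $J^\sigma$ over all hypotheses consistent with the new table. It sets $x_i(k+1)$ to the midpoint, or to 0 if this is undefined.

### 3.3 Non-complete Graphs

**Theorem 3.1.** *Suppose that the directed graph $\mathcal G$ satisfies the following conditions.*

- **C1.** $\delta\ge\max\{2f_0,2f_1,3f_2,4f_3\}$.
- **C2.** $2\kappa>\max\{\mu,\ f_1+3f_2\}$.

*Then $\mathcal G$ tolerates $\mathbf f$ by Protocol U. For $0<\varepsilon\le1/2$, the spread of the regular values is at most $\varepsilon$ times its initial size after $O(n\log(1/\varepsilon))$ rounds.*

We prepare the proof with three lemmas. The first measures how much two schedules can hide together. For schedules $\sigma,\tau$, put
$$X^{\sigma\tau}(t)=D^\sigma(t)\cup D^\tau(t)\cup\bigl(C^\sigma(t)\cap C^\tau(t)\bigr).$$

**Lemma 3.1.** *If $\sigma,\tau$ are not both in M2, then $|X^{\sigma\tau}(t)|\le2d$. If both are in M2, the sum of $|X^{\sigma\tau}(t)|$ over any $L$ consecutive rounds is at most $(2L+1)f_2$. In either case, C1 gives $|X^{\sigma\tau}(t)|\le\delta$.*

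*Proof.* In the first case $C^\sigma\cap C^\tau$ is empty. In the second, let $g(t)=|A^\sigma(t)\cap A^\tau(t)|\le f_2$. An agent flagged under both schedules was occupied under both one round earlier. Hence
$$|X^{\sigma\tau}(t)|\le2f_2-g(t)+g(t-1),$$
and the sum telescopes. For the last claim take $L=1$. ∎

Denote the actual schedule by $\star$. Sets without a superscript refer to it. For $k\geq1$, let $K(k)$ be the convex hull of the values $x_j(t)$ with $j\in R(t)$ and $\max\{0,k-2T\}\le t<k$. Under C1 the sets $R(t)$ are nonempty.

**Lemma 3.2.** *Under C1, we have $\emptyset\ne I_i(k)\subseteq K(k)$ for all $k\ge1$ and $i\in R(k)$, and safety holds. Suppose also that*
$$I_{u_0}(k_0)\cap I_{u_1}(k_1)\ne\emptyset\quad\text{whenever } u_v\in R(k_v)\ (v=0,1) \text{ and } T\le k_0\le k_1\le k_0+T.\tag{2}$$
*Then for $k\ge T$, the length of $K(k+4T)$ is at most $3/4$ of that of $K(k)$.*

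*Proof.* Let $y_j(t)$ be the entry of $(j)$ in the table that $j$ broadcasts in round $t$. Put $y_j(t)=\bot$ if it broadcasts no well-formed table, and $y_j(t)=\circ$ for $t<0$. For $t\ge0$, we have $y_j(t)=x_j(t)$ on $R(t)$ and $y_j(t)=\bot$ on $C(t)$.

Let $i\in R(k)$. Regular agents relay their tables correctly, so by induction on $\ell$, in the table of $i$ at time $k$,
$$\text{the entry of a $\star$-clean walk }(j_0,\dots,j_\ell)\text{ is }y_{j_\ell}(k-\ell).\tag{3}$$
Since $C(t)=\emptyset$ for $t<0$, it follows that $\star$ is consistent and $J^\star\subseteq K(k)$.

Let $\sigma,\tau$ be consistent. By Lemma 3.1 there is $j\in\mathcal N_i^+\setminus X^{\sigma\tau}(k-1)$. If the entry of $(i,j)$ were $\bot$, then $j$ would be flagged under both hypotheses. So this entry is real, $j$ is flagged under neither, and the entry lies in $J^\sigma\cap J^\tau$. Finitely many pairwise intersecting intervals have a common point. Thus $\emptyset\ne I_i(k)\subseteq K(k)$. This gives $K(k+1)\subseteq K(k)$, and hence safety.

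For the last claim, normalize $K(k)=[0,1]$. If all regular values in rounds $k+T,\dots,k+3T-1$ are at most $3/4$, then $K(k+3T)\subseteq[0,3/4]$. Otherwise some regular value $x_i(t)$ in these rounds exceeds $3/4$, so $I_i(t)\subseteq(1/2,1]$. By (2), the intervals of all regular agents in rounds $t-T,\dots,t+T-1$ meet $I_i(t)$. Their midpoints therefore exceed $1/4$, and $K(t+T)\subseteq[1/4,1]$. ∎

It remains to prove (2). Suppose that it fails for $(u_0,k_0)$ and $(u_1,k_1)$. Each endpoint of $I_{u_v}(k_v)$ is the corresponding endpoint of some $J^\sigma$. So there are hypotheses, labelled $0$ and $1$ and consistent for the respective agents, with $J^0\cap J^1=\emptyset$.

We trace the information of each agent backwards in time. For $v=0,1$ and $k_0-T\le t<k_v$, define
$$B^v(k_v)=\{u_v\},\qquad Z^v(t)=\mathcal N^+\bigl(B^v(t+1)\bigr),\qquad B^v(t)=Z^v(t)\cap R(t)\cap R^v(t).$$
Both families are defined on the set $\mathcal T=\{k_0-T,\dots,k_0-1\}$ of $T$ nonnegative rounds.

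**Lemma 3.3.** *Under C1, the following hold.*

1. *If $j\in Z^v(t)\setminus D^v(t)$, then either $j\in C^v(t)$ and $y_j(t)=\bot$, or $j\notin C^v(t)$ and $y_j(t)\in J^v$.*
2. *$Z^v(t)\setminus B^v(t)\subseteq X^{\star v}(t)$. Moreover $B^v(t)\ne\emptyset$ and $|Z^v(t)|>\delta$.*
3. *$Z^0(t)\cap Z^1(t)\subseteq X^{01}(t)$ for $t\in\mathcal T$.*

*Proof.* Each $j\in Z^v(t)$ ends a walk from $u_v$ of length $k_v-t\le2T$ that is clean under both $\star$ and $v$. By (3) its entry is $y_j(t)$, so consistency gives 1.

Let $j\in Z^v(t)\setminus X^{\star v}(t)$. Then $j\in C(t)$ and $j\in C^v(t)$ are both equivalent to $y_j(t)=\bot$. They do not both hold, so neither holds, and $j\in B^v(t)$. If $B^v(t+1)\ne\emptyset$, then $|Z^v(t)|>\delta\ge|X^{\star v}(t)|$. Backward induction now gives 2.

Finally, by 1, an agent in $Z^0(t)\cap Z^1(t)$ outside $X^{01}(t)$ would have $y_j(t)\in J^0\cap J^1$. This gives 3. ∎

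*Proof of Theorem 3.1.* By Lemma 3.2, it suffices to derive a contradiction from the failure of (2). Put $H^v(t)=Z^v(t)\setminus B^v(t)$.

For $t\in\mathcal T$, both $Z^0(t)$ and $Z^1(t)$ have more than $\delta$ elements, while their intersection has at most $\delta$. Thus neither equals $\mathcal V$. By (1), $|H^v(t)|\ge\kappa+|B^v(t+1)|-|B^v(t)|$, and so
$$\sum_{t\in\mathcal T}|H^v(t)|\ge\kappa T-n\qquad(v=0,1).\tag{4}$$

Suppose first that $\star$ and one hypothesis $v$ are both in M2. Lemmas 3.1 and 3.3 bound the sum in (4) by $(2T+1)f_2$. As $\kappa\ge2f_2+1$, this gives $T\le n+f_2$, which is false since $f_2<n$.

In all other cases $H^v(t)\subseteq D(t)\cup D^v(t)$ for both $v$. Compare the number of the sets $H^0(t),H^1(t)$ that contain a given agent with the number of the sets $D(t),D^0(t),D^1(t)$ that contain it. The first can exceed the second only by one, and only on
$$Y(t)=\bigl(H^0(t)\cap H^1(t)\bigr)\setminus\bigl(D^0(t)\cup D^1(t)\bigr)\subseteq D(t).$$
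Therefore
$$h(t):=|H^0(t)|+|H^1(t)|\le|D(t)|+|D^0(t)|+|D^1(t)|+|Y(t)|.\tag{5}$$
By Lemma 3.3, the agents of $Y(t)$ are flagged under both hypotheses and have $y_j(t)=\bot$. A cured agent in M3 always broadcasts a table. Hence
$$Y(t)\subseteq A(t)\cap C^0(t)\cap C^1(t).\tag{6}$$

If the hypotheses are not both in M2, then $Y(t)=\emptyset$ and $h(t)\le3d\le\mu$. If both are in M2, there are three possibilities for the actual model.

*(i) M1.* By (6), $|Y(t)|\le f_2$. Thus $h(t)\le f_1+3f_2$.

*(ii) M3.* By (6), $|Y(t)|\le f_3$. Thus $h(t)\le3f_3+2f_2=\frac12(6f_3+4f_2)\le\mu$.

*(iii) M0.* Let $A$ be the constant occupied set and $g(t)=|A\cap A^0(t)\cap A^1(t)|\le f_2$. By (6), $|Y(t)|\le g(t-1)$. The agents counted by $g(t)$ appear three times on the right of (5) and at most twice on the left. Thus
$$h(t)\le f_0+2f_2+g(t-1)-g(t),$$
where $f_0+2f_2\le3d\le\mu$.

In every case C2 yields $\sum_{t\in\mathcal T}h(t)\le(2\kappa-1)T+f_2$. Together with (4), this gives $T\le2n+f_2<3n$, a contradiction. ∎

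The term $f_1+3f_2$ was used only in case (i). There, occupied agents pose as cured, and both observers believe them. The next section shows that this attack succeeds against every protocol.

## 4 Necessary Conditions

We build three executions $E^\star,E^0,E^1$ together, round by round, along with disjoint nonempty sets $L^0,L^1$. They will have the following properties.

- All initial values in $E^v$ equal $v$. In $E^\star$, the initial values on $L^v$ equal $v$.
- The agents of $L^v$ are never occupied in $E^\star$ or $E^v$.
- They receive the same messages from outside $L^v$ in these two executions.

By induction, the agents of $L^v$ have the same memories in $E^\star$ and $E^v$. Safety in $E^v$ keeps their values at $v$, so consensus fails in $E^\star$. We call such a construction a *split*.

For $m\in\{f_0,f_1,f_2,2f_3\}$, the corresponding adversary can *hold* any fixed set of at most $m$ agents. This means that it makes them copy the broadcasts that they send as regular agents in another execution. In M3 it occupies two halves of the set alternately, from round $-1$ on, and leaves each agent with the memory that it has in the other execution.

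### 4.1 One Model at a Time

**Theorem 4.1.** *An undirected graph tolerates $\mathbf f$ separately if and only if C1 holds and $2\kappa>\mu$.*

*Proof.* Sufficiency follows from Theorem 3.1. For necessity, let $m\in\{f_0,f_1,2f_3\}$. Parts (a) and (c) adapt the arguments of [8].

(a) Suppose that $|\mathcal N_i|<2m$. Partition $\mathcal N_i$ into $P$ and $Q$ with $|Q|=\min\{m,|\mathcal N_i|\}$, so that $|P|<m$. Hold $P$ in $E^\star$, hold $Q$ in $E^0$, and hold $P\cup\{i\}$ in $E^1$. Let $P$ copy from $E^0$, and let $Q$ and $i$ copy from $E^\star$. This is a split with $L^0=\{i\}$ and $L^1=\mathcal V\setminus(P\cup\{i\})$.

(b) Suppose that $|\mathcal N_i|<3f_2$. Partition $\mathcal N_i^+$ into sets $S\ni i$, $P^0$ and $P^1$ of size at most $f_2$. Take two M2 executions $E^v$ with all initial values $v$. In round 1, occupy $S$ in both and leave the same memories. In round 2, occupy $P^v$ in $E^v$ and copy its broadcasts from $E^{1-v}$. Occupy nothing else. Then $i\in R(3)$, and $x_i(3)$ is the same in both executions, which violates safety.

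Parts (a) and (b) prove C1. On a complete graph, C1 implies $2\kappa>\mu$ because $\kappa=\delta\ge1$. Otherwise, partition $\mathcal V$ into a cut $S$ of size $\kappa$ and nonempty sets $L^0,L^1$ with no edge between them.

(c) Suppose that $2\kappa\le3m$. Partition $S$ into $S^\star,S^0,S^1$ of sizes at most $\lceil m/2\rceil,\lfloor m/2\rfloor,\lfloor m/2\rfloor$. For $e\in\{\star,0,1\}$, hold $S\setminus S^e$ in $E^e$, and let $S^e$ copy from $E^e$ in the other two executions. This is a split.

(d) Suppose that $\kappa\le2f_2$. In all three executions, let an M2 adversary occupy two halves of $S$ alternately from round $-1$ on, sending nothing and leaving a fixed memory. The broadcasts of $S$ are the same in all three, so this is a split. ∎

### 4.2 The M1 and M2 Models Together

**Theorem 4.2.** *Let $f_1\ge f_2\ge1$. There are undirected graphs with $\kappa=\lfloor(f_1+3f_2)/2\rfloor$ and arbitrarily large minimum degree that do not tolerate $(0,f_1,f_2,0)$.*

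*Proof.* Put $p=\lfloor(f_1-f_2)/2\rfloor$. Take a chain of cliques
$$L^0-P^0-P^1-L^1,$$
in which consecutive cliques are completely joined, $|P^0|=|P^1|=p$, and $L^0,L^1$ are large. Add a set $S$ of $2f_2$ nodes, each adjacent to every other node. A cut must contain $S$ and one of $P^0,P^1$. Hence $\kappa=2f_2+p$, as claimed.

Divide $S$ into two equal halves. Let $S_k$ be the first half for even $k$ and the second for odd $k$.

The executions $E^0$ and $E^1$ follow M2, with $A(k)=S_k$ for $k\ge-1$. The adversary always leaves a fixed memory. In round $k$, the agents of $S_{k-1}$ are therefore cured and behave identically in $E^0$ and $E^1$.

The execution $E^\star$ follows M1, with $A(k)=S_{k-1}\cup P^0\cup P^1$. This set has $f_2+2p\le f_1$ elements. The occupied agents act as follows in round $k$.

- In $E^\star$, the agents of $S_{k-1}$ copy their common behavior in $E^0$ and $E^1$.
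- In $E^\star$, the agents of $P^v$ copy from $E^v$, where they are regular.
- In $E^0$ and $E^1$, the agents of $S_k$ copy from $E^\star$, where they are regular in this round.

Every agent of $S\cup P^v$ then broadcasts the same message in $E^\star$ and $E^v$. This is a split. ∎

### 4.3 Discussion

By the three theorems, the least connectivity that makes every undirected graph with C1 tolerate $\mathbf f$ is
$$\Bigl\lfloor\tfrac12\max\{\mu,\ f_1+3f_2\}\Bigr\rfloor+1.$$
We have $f_1+3f_2\le\mu/3+3\mu/4=13\mu/12$, with equality when $3f_1=4f_2=\mu$. The loss can also be expressed in the budgets.

**Corollary 4.1.** *Let an undirected graph tolerate $\mathbf f$ separately. If $f_1\le f_2$ or $2f_1\ge3f_2$, then it tolerates $\mathbf f$. In all cases it tolerates*
$$\bigl(f_0,\ \lfloor\lambda f_1\rfloor,\ \lfloor\lambda f_2\rfloor,\ f_3\bigr)\quad\text{with }\lambda=12/13.$$
*No larger constant $\lambda$ has this property.*

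*Proof.* Theorem 4.1 gives C1 and $2\kappa>\mu$. Under either inequality on $f_1$ and $f_2$, and also after the scaling, the mixed term is at most $\mu$. So Theorem 3.1 applies.

For the last claim, Theorem 4.2 gives a graph of large degree with $\kappa=13q$ that does not tolerate $(0,8q,6q,0)$. It separately tolerates $f_1=\lfloor(26q-1)/3\rfloor$ and $f_2=\lfloor(26q-1)/4\rfloor$. If $\lambda>12/13$ and $q$ is large, then $\lambda f_1\ge8q$ and $\lambda f_2\ge6q$. ∎

For example, take $f_1=7$ and $f_2=5$. The graph of Theorem 4.2 has $\kappa=11$. It withstands seven M1 agents and it withstands five M2 agents, but no protocol does both.

By contrast, two large cliques sharing 11 nodes do tolerate $(0,7,5,0)$. There, $Z^0(t)\cap Z^1(t)$ always contains the $11>2f_2$ shared nodes. By Lemmas 3.1 and 3.3 the hypotheses cannot both be in M2, so case (i) never arises. Thus the mixed term is not necessary on every graph.

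Theorem 4.2 uses agents that are cured in round 0. The interference itself does not depend on them.

**Proposition 4.1.** *Some undirected graph tolerates $(0,12,9,0)$ separately, but does not tolerate it even if all executions have a clean start.*

*Proof.* Take a chain of cliques $L^0-P^0-Q_1-\dots-Q_6-P^1-L^1$, with $|P^v|=3$ and the other cliques of size 28. Add a set $S$ of 16 nodes adjacent to every other node. Then $\kappa=19$ and $\delta\ge27$, so Theorem 4.1 gives separate tolerance.

Again $E^\star$ follows M1, and $E^0,E^1$ follow M2. Put $S^\star_{-1}=\emptyset$. In round $k$, partition $S\setminus S^\star_{k-1}$ into sets $S^\star_k,S^0_k,S^1_k$ of the following sizes.

| $k$ | 0 | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|---|
| $S^\star_k$ | 2 | 4 | 6 | 8 | 8 |
| each of $S^0_k$, $S^1_k$ | 7 | 5 | 3 | 1 | 0 |

The agents of $S_k^e$ run the protocol in $E^e$. In the other two executions they are occupied and copy from $E^e$. The M2 adversaries leave a fixed memory. Hence the agents of $S^\star_{k-1}$ are cured and behave identically in $E^0$ and $E^1$. In $E^\star$ they are occupied and copy this behavior. As an exception, $E^\star$ occupies nobody in round 0 and gives $S_0^v$ the initial value $v$ instead.

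Thus $S$ broadcasts the same messages in all three executions. Each $E^v$ occupies 9 agents of $S$ per round up to round 3, and $E^\star$ at most 12. From round 4 on, each execution occupies 8 agents of $S$.

In $E^\star$, give the first five cliques the initial value 0 and the last five the value 1. Within the chain, $P^v$ is at distance 4 from the opposite value. So its broadcasts in rounds $0,\dots,3$ agree in $E^\star$ and $E^v$. From round 4 on, one agent of $P^v$ is occupied in $E^v$ and copies from $E^\star$. The other two are occupied in $E^\star$ and copy from $E^v$. The totals are 9 and 12, and we obtain a split. ∎

## 5 Byzantine Agents on Complete Graphs

We now let occupied agents send different messages to different receivers. All other agents, including cured ones, follow the protocol and therefore broadcast. Point-to-point protocols are no stronger, since an agent can broadcast the list of all its messages. Put $a=\max\{f_0,f_1,f_2,f_3\}$.

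**Theorem 5.1.** *Against Byzantine agents, a complete graph tolerates $\mathbf f$ if and only if $n>a+2d$. In that case Protocol U succeeds.*

*Proof.* Suppose that $n\le a+2d$. Partition $\mathcal V$ into a set $F$ of size at most $a$ and nonempty sets $L^0,L^1$ of size at most $d$. In $E^\star$, occupy $F$ permanently, and let it send to $L^v$ what it broadcasts in $E^v$. In $E^v$, hold $L^{1-v}$ and let it copy from $E^\star$. This is a split.

Now suppose that $n>a+2d$, which implies C1. The only change in Section 3 is that $y_j(t)$ may depend on the receiver when $j\in A(t)$. In (3), it is then the value received by $j_{\ell-1}$. Lemma 3.2 and parts 1 and 2 of Lemma 3.3 keep their proofs, and part 3 becomes
$$Z^0(t)\cap Z^1(t)\subseteq A(t)\cup X^{01}(t).$$
If (2) fails, then $Z^0(t)=Z^1(t)=\mathcal V$ for $t\in\mathcal T$, because the graph is complete. Summing over $\mathcal T$ and using Lemma 3.1 gives $nT\le(a+2d)T+f_2$. Thus $T\le f_2$, a contradiction. ∎

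For $\mathbf f=(0,0,f,0)$ the condition is $n\ge3f+1$. Hence the bound $\lceil7f/2\rceil+1$ of [7] is not optimal for general algorithms, and Garay's model needs no more agents than the static one. The lower bound in [7] is unaffected, since it concerns algorithms with two rounds of memory.

For Byzantine agents, it is M3 that interferes with the other models. For instance, 16 agents withstand five static adversaries or three M3 adversaries, but one protocol for both requires 18 agents.

## 6 Conclusion

We have determined the degree and connectivity that guarantee resilient consensus on undirected networks when the model of the malicious adversary is unknown and the attack may precede the start. Not knowing the model is free unless $f_2<f_1<3f_2/2$. In that range it can cost a fraction $1/13$ of these two budgets, and no more, up to rounding. For Byzantine agents on complete graphs, the exact condition is $n>a+2d$.

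Protocol U settles feasibility, but its tables have $n^{O(n)}$ entries, and we do not know whether short messages suffice. Two further questions remain open: which individual graphs tolerate $\mathbf f$ when $\mu<2\kappa\le f_1+3f_2$, and what the exact threshold is under a clean start.
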